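# How far can quenched Gaussian disorder stabilize a partially structured network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks whose connectivity is known only on average are often modeled by $N\times N$ matrices $A=M+LJR$, with $M$, $L$, $R$ deterministic and $J$ an iid random matrix. Ahmadian, Fumarola and Miller related the spectrum and stability of $A$ to a Frobenius-norm pseudospectrum of $M$. We determine how far a prediction of instability based on this set can fail, for complex Gaussian $J$ and for $M$, $L$, $R$ of bounded normalized Frobenius norm. For each $0\le a<1/2$ we construct a real $M$ with an eigenvalue of real part 1 and multiplicity at least $N^a$, such that $M+J$ is unstable only with probability $(\pi+o(1))/((1-2a)\ln N)$. No ensemble in the class with such an eigenvalue does better. The exponent $1/2$ is optimal: if $M$ has many more than $\sqrt N\ln N$ eigenvalues of real part at least 1, then $A$ is unstable with probability tending to one. The unstable frequencies in our example grow with $N$, and for $L=R=\mathbf 1$ this is necessary. In that case every fixed point where the Frobenius resolvent norm stays above a constant greater than one has an eigenvalue of $A$ nearby with nonvanishing probability. Finally, we show that the logarithmic lower bound fails for binary $J$.

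## I. Introduction

In neural, ecological and biochemical networks, one usually knows a mean connectivity $M$ and the statistics of deviations from it. Ahmadian, Fumarola and Miller [1] studied the ensemble $A=M+LJR$, allowing $M$ to be highly nonnormal and its operator norm to be as large as $\sqrt N$. This scale is needed for balanced networks of excitatory and inhibitory neurons [2].

Their theory is organized around the function
$$q(z)=\|R(z-M)^{-1}L\|_F ,$$
where the Frobenius norm is normalized by dimension. They identified the *Frobenius pseudospectrum* $\{q\ge1\}$ with the support of the eigenvalue density in regular cases. In other cases they argued that the excess region holds outlying eigenvalues. They treated confinement of this set to the left half-plane as necessary for stability, and deduced that the denominator $1-q(i\omega)^2$ in their power spectrum formula is positive for stable networks.

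The Frobenius pseudospectrum contains the spectrum of $M$. The weakest form of this necessary condition therefore says that *disorder cannot stabilize an unstable mean*. For complex Gaussian $J$ there is good reason to expect this. The largest real part of an eigenvalue is subharmonic along complex lines [3], so its average can only increase when disorder is added.

Rigorous work supports this picture under additional assumptions. Tao [4] proved that outlying eigenvalues of $M$ survive iid noise when $M$ has bounded rank and norm. Bordenave and Capitaine [5] extended this to bounded, finite-rank modifications of well-conditioned matrices. Random outliers have been described for rank-one means [4,5], Toeplitz matrices [6,7], and finite-rank multiplicative deformations [8]. In a different setting, random heterogeneity of node parameters can improve the stability of oscillator networks [9,10]. To our knowledge, these works contain neither an unstable mean stabilized with probability tending to one by complex Ginibre noise, nor a lower bound on the probability of instability for general $M$, $L$ and $R$. We give both, with matching constants.

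Several of our tools have familiar sources. Tolerance to an uncertain feedback gain is treated by conformal mapping in robust control [11], and our use of the Poisson–Jensen formula follows the Bode-type constraints of Ref. [12]. We grow the disorder as a matrix Brownian motion, as Śniady did [13], and condition on all rows but one, as in Ref. [14].

Section II states the results. Sections III and IV derive the lower bounds, Sec. V constructs the example, and Sec. VI concludes. Two appendices contain the supporting calculations.

## II. Summary of results

We consider
$$\frac{d\mathbf x}{dt}=A\mathbf x,\qquad A=M+LJR, \tag{2.1}$$
with $L$ and $R$ invertible and any leak absorbed into $M$. Except in Theorem 5, $J$ is complex Ginibre: the entries of $\sqrt N J$ are independent standard complex Gaussians, of density $e^{-|s|^2}/\pi$.

We write $\|B\|$ for the operator norm, $\|B\|_2^2=\mathrm{Tr}\,BB^\dagger$, and $\|B\|_F=\|B\|_2/\sqrt N$. Angle brackets denote averages. We set $q(z)=\infty$ at eigenvalues of $M$. Let $\alpha(A)$ be the largest real part of an eigenvalue of $A$, and let
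$$p=\mathbb P(\alpha(A)>0)$$
be the probability of instability. The letter $K$ denotes any number with
$$K\ge\|M\|+\|L\|\,\|R\|_F+\|L\|_F\|R\|. \tag{2.2}$$

A sequence of ensembles is *admissible* if it meets the conditions of Ref. [1]. That is, $\|M\|_F$, $\|L\|_F$, $\|R\|_F$, $\|L^{-1}MR^{-1}\|_F$ and $\|(LR)^{-1}\|$ are bounded, and the singular values of $L^{-1}(z-M)R^{-1}$ have a limit distribution for each $z$. Our lower bounds use only the first three conditions, which allow $K=C\sqrt N$.

### A. Stabilization of an unstable mean

**Theorem 1.** *Fix $0\le a<1/2$. Consider admissible sequences in which $M$ has an eigenvalue of real part 1 and algebraic multiplicity at least $N^a$.*

*(i) Every such sequence satisfies*
$$p\ge\frac{\pi-o(1)}{(1-2a)\ln N}.$$

*(ii) There is such a sequence, with $M$ real and $L=R=\mathbf 1$, for which*
$$\mathbb P(\alpha(A)\ge0)\le\frac{\pi+o(1)}{(1-2a)\ln N}.$$

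In the example, $M$ differs from a negative multiple of the identity only on $o(N)$ units, so the limiting density formula of Ref. [1] is unaffected. The inference from stability to $q<1$ does fail. For $a=0$, the denominator $1-q(i\omega)^2$ tends to $-\infty$ along a sequence of frequencies, although the network is stable with probability tending to one.

The range $a<1/2$ cannot be extended past $1/2$. Let $\beta$ be the sum of $\mathrm{Re}\,\lambda$ over the eigenvalues of $M$ with $\mathrm{Re}\,\lambda>0$, counted with multiplicity.

**Theorem 2.** *For every $N$, $M$, $L$ and $R$,*
$$1-p\le3\sqrt N\,e^{-\beta/(4K)}.$$

Thus $p\to1$ for admissible sequences with $\beta\gg\sqrt N\ln N$. If $K$ is bounded, $\beta\gg\ln N$ suffices.

### B. Relationship to the Frobenius pseudospectrum

The logarithmic lower bound does not require $M$ itself to be unstable.

**Theorem 3.** *For each $q_0>1$ there is $c(q_0)>0$, with $c(q_0)\to\pi/2$ as $q_0\to\infty$, such that the following holds in every dimension. If $q(z)\ge q_0$ at a point with $\mathrm{Re}\,z=\delta>0$, then*
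$$p\ge\frac{c(q_0)-o(1)}{\ln(K/\delta)}\qquad\text{as }K/\delta\to\infty .$$
*The $o(1)$ term depends only on $q_0$ and $K/\delta$.*

For iid disorder and bounded $z$, the logarithm disappears and the eigenvalue can be located.

**Theorem 4.** *Fix $q_0>1$ and $\mu>0$. There are $c>0$ and $N_0$, depending only on these numbers, such that if $N\ge N_0$, $L=R=\mathbf 1$, $\|M\|_F\le\mu$ and $q(z)\ge q_0$, then*
$$\mathbb P\big(\mathrm{dist}(z,\mathrm{spec}\,A)<\delta\big)\ge\frac{c\,\delta^2}{(1+|z|)^4}\qquad(0<\delta\le1).$$

In particular, outliers occur with nonvanishing probability near any fixed $z$ outside the limiting support with $\liminf q(z)>1$. This proves the existence part of the outlier prediction of Ref. [1] for complex Ginibre noise, with no structural assumption on $M$. It also shows that the unstable frequencies in Theorem 1(ii) must diverge.

### C. Real disorder

**Theorem 5.** *Let the entries of $\sqrt N J$ be iid copies of a real sub-Gaussian variable $\xi$ with mean zero and variance one. There is an admissible sequence, with $M$ real and $L=R=\mathbf 1$, in which $M$ has an eigenvalue of real part 1 and*
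$$\mathbb P(\alpha(A)\ge0)\le\mathbb P\big(|\xi|<(\ln N)^{-1/2}\big)+Ce^{-c\ln^2N}.$$

Stabilization therefore occurs in real Gaussian networks too. For binary $J$, the probability of instability decays faster than any power of $N$, so Theorem 1(i) is not universal.

## III. Derivation of the bounds for a point of the pseudospectrum

### A. Reduction to one Gaussian variable

Put $G=\sqrt N J$ and $X(z)=\sqrt N L^{-1}(z-M)R^{-1}$. Then $z$ is an eigenvalue of $A$ exactly when $X(z)-G$ is singular, and $\|X(z)^{-1}\|_2=q(z)$.

We realize $G$ as $G_1$, where the entries of $G_\tau$, $\tau\ge0$, are independent complex Brownian motions of variance $\tau$. Write $W_\tau=X(z)-G_\tau$. If $\theta$ is a stopping time, then on $\{\theta<1\}$, conditionally on the past,
$$A=M'+L'J'R,\qquad M'=M+LG_\theta R/\sqrt N,\qquad L'=\sqrt{1-\theta}\,L, \tag{3.1}$$
with $J'$ again Ginibre. Here $M'$ is the conditional mean of $A$, and the matrix $X(z)$ of the new ensemble is $W_\theta/\sqrt{1-\theta}$.

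We also use $\langle\|A\|\rangle\le2K$. This follows from the Chevet–Gordon bound $\langle\|LGR\|\rangle\le\|L\|\|R\|_2+\|L\|_2\|R\|$ for real matrices and real standard Gaussian $G$ [15, Prop. 10.1]. To apply it, make $L$ and $R$ positive diagonal by unitary invariance and split $G$ into real and imaginary parts.

The first lemma converts the Frobenius condition into one small singular value. It is proved in Appendix A.

**Lemma 1.** *For each $q_0>1$ there are $P_0>0$, $t<1$ and $\eta>0$, with $P_0\to1$ and $\eta\to0$ as $q_0\to\infty$, having the following property. If $q(z)\ge q_0$, there is a stopping time $\theta$ such that*
$$\mathcal E=\{\theta\le t,\ s_{\min}(W_\theta)\le\eta\sqrt{1-\theta}\}$$
*has probability at least $P_0$.*

**Lemma 2.** *If $s_{\min}(X)\le\eta$, we can write $G=G_\perp+s\,uv^\dagger$, with unit vectors $u,v$ and a standard complex Gaussian $s$ independent of $(G_\perp,u,v)$, so that $X-G_\perp-s_0uv^\dagger$ is singular for some $|s_0|\le\eta$.*

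*Proof.* Choose a deterministic $u$ with $\|u^\dagger X\|\le\eta$, and let $\Pi=\mathbf 1-uu^\dagger$. Choose $v\in\ker\Pi(X-G)$ as a measurable function of $\Pi G$. The row $u^\dagger G$ is independent of $\Pi G$, so $s=u^\dagger Gv$ has the stated law and independence. For $s_0=u^\dagger Xv$, the matrix in the statement annihilates $v$. ∎

### B. Probability of instability

We need the Carleman–Tsuji inequality [16, Thms. III.67–68]. Let $U\ge0$ be continuous and subharmonic on $\mathbb C$. Let $\vartheta(r)$ be the angular measure of $\{U>0\}$ on $|s|=r$. Put $\vartheta^*(r)=\infty$ if $U>0$ on that entire circle, and $\vartheta^*(r)=\vartheta(r)$ otherwise. There is an absolute $C_0$ such that, for $0<r_0<r_1$,
$$\max_{|s|\le r_0/2}U\le C_0\exp\left(-\pi\int_{r_0}^{r_1}\frac{dr}{r\vartheta^*(r)}\right)\max_{|s|\le2r_1}U. \tag{3.2}$$

**Lemma 3.** *Let $A_0$ and $E$ be deterministic matrices with $\|A_0\|+2r_1\|E\|\le H$. Suppose $\alpha(A_0+s_0E)\ge\delta>0$ for some $|s_0|\le r_0/2$. Then, for standard complex Gaussian $s$,*
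$$\mathbb P\big(\alpha(A_0+sE)>0\big)\ge\frac{\left(\int_{r_0}^{r_1}e^{-r^2/2}dr\right)^2}{\ln(C_0H/\delta)+\frac12\ln(r_1/r_0)}.$$

*Proof.* The logarithm of the spectral radius of a holomorphic matrix function is subharmonic [3]. Applied to $e^{A_0+sE}$, this shows that $U(s)=\max(\alpha(A_0+sE),0)$ is subharmonic.

Since $1/\vartheta\le1/\vartheta^*+1/(2\pi)$, Eq. (3.2) bounds $\pi\int_{r_0}^{r_1}dr/(r\vartheta)$ by the denominator above. The probability in question equals $\pi^{-1}\int_0^\infty r\vartheta(r)e^{-r^2}dr$. By Cauchy–Schwarz, the product of these two integrals is at least the numerator. ∎

*Proof of Theorem 3.* Let $\ell=\ln(K/\delta)$. On the event $\mathcal E$ of Lemma 1, apply Lemma 2 to the ensemble (3.1). This gives $A=A_0+sE$, where $s$ is independent of $(A_0,E)$ and
$$\|E\|\le\|L\|\|R\|/\sqrt N\le K.$$
Moreover, $z$ is an eigenvalue of $A_0+s_0E$ for some $|s_0|\le\eta$.

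Because $\|A_0\|\le\|A\|+K|s|$, the part of $\mathcal E$ on which $\|A_0\|>K\ell$ has probability at most $3/\ell$. On the rest, apply Lemma 3 conditionally with $r_0=2\eta$, $r_1=\ell$ and $H=3K\ell$. Its denominator is $\ell+O(\ln\ell)$. The theorem follows with
$$c(q_0)=P_0\left(\int_{2\eta}^\infty e^{-r^2/2}dr\right)^2,$$
which tends to $\pi/2$ as $q_0\to\infty$. ∎

### C. Probability of a nearby eigenvalue

*Proof of Theorem 4.* Constants here depend only on $q_0$ and $\mu$. In Eq. (3.1) we have $\langle\|M'\|_F1_{\mathcal E}\rangle\le\mu+1$. With probability at least $P_0/2$, therefore, $\mathcal E$ holds and $\|M'\|_F\le C$. After conditioning and dropping primes, we may assume
$$A=M+\sigma J,\qquad c\le\sigma\le1,\qquad\|M\|_F\le C,\qquad s_{\min}(X(z))\le\eta .$$

Use the notation of Lemma 2. Almost surely $\Pi(z-A)$ has rank $N-1$. The equations $\Pi(\zeta-A)n(\zeta)=0$ and $v^\dagger n(\zeta)=1$ thus define a rational vector function with $n(z)=v$. It depends only on $\Pi G$, and its derivative $n'$ at $z$ satisfies
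$$v^\dagger n'=0,\qquad\Pi(z-A)n'=-\Pi v. \tag{3.3}$$

The rational function $\varphi(\zeta)=u^\dagger(X(\zeta)-G_\perp)n(\zeta)$ is independent of $s$, and $|\varphi(z)|\le\eta$. Apart from the finitely many poles of $n$, any solution of $\varphi(\zeta)=s$ is an eigenvalue of $A$. We will show that $\varphi$ maps the disk $|\zeta-z|<\delta$ onto a set of large enough Gaussian measure.

Let $\mathcal V$ be a subspace of dimension $\lfloor N/20\rfloor+1$ containing $u$ and the top $\lfloor N/20\rfloor$ left singular vectors of $M$. Let $P$ and $P'$ project onto $\mathcal V^\perp$ and $(\mathcal V+M\mathcal V)^\perp$. Then $\|PM\|\le\sqrt{20}\,\|M\|_F$.

The restriction of $P'J$ to $\mathcal V$ is a Gaussian matrix with at least $0.89N$ rows and at most $0.06N$ columns. By the Bai–Yin limits for extreme singular values [17], with probability $1-o(1)$ its least singular value exceeds $1/2$ and $\|J\|\le3$. On this event $\|P(z-A)\|\le C(1+|z|)$, so the identity
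$$0=P'(z-A)v=P'(z-A)Pv-\sigma P'J(\mathbf 1-P)v$$
gives $\|Pv\|\ge c/(1+|z|)$. Applying $P$ to Eq. (3.3) then gives $\|n'\|\ge c/(1+|z|)^2$.

Given $\Pi G$, the derivative $\varphi'(z)$ is a constant minus $u^\dagger Gn'$, a complex Gaussian of variance $\|n'\|^2$. Hence $|\varphi'(z)|\ge c/(1+|z|)^2$ with probability at least $1/2$.

Finally, the theorems of Montel–Carathéodory and Marty [18] give an absolute $C_1$ with the following property. If $f$ is meromorphic on the unit disk, $f(0)=0$, and $f$ omits a value in each disk $|w-j|\le1/4$, $j=1,2,3$, then $|f'(0)|\le C_1$. Take
$$f(x)=\frac{\varphi(z+\delta x)-\varphi(z)}{\varrho},\qquad\varrho=\frac{c'\delta}{(1+|z|)^2},$$
with $c'\le1$ small enough that $|f'(0)|>C_1$. The image of $|\zeta-z|<\delta$ under $\varphi$ then contains a disk of radius $\varrho/4$ inside $|s|\le\eta+4$. That disk has Gaussian measure at least $c\varrho^2$. ∎

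## IV. Derivation of the bounds for many unstable modes

For $z\notin\mathrm{spec}\,M$, define
$$Y_\tau=\ln\left|\frac{\det W_\tau}{\det W_0}\right|,\qquad F_\tau=\|W_\tau^{-1}\|_2^2,\qquad Y(z)=Y_1=\ln\left|\frac{\det(z-A)}{\det(z-M)}\right|.$$
The following estimates are proved in Appendix A.

**Lemma 4.**

*(a) $Y_\tau$ is a continuous local martingale with quadratic variation $\frac12\int_0^\tau F_{\tau'}d\tau'$.*

*(b) $\langle F_\tau^{1/2}\rangle\le2N/\sqrt\tau$.*

*(c) If $q(z)\le1/2$, then $\langle e^{2Y(z)}\rangle\le4/3$.*

*(d) For every $z\notin\mathrm{spec}\,M$, $\langle e^{-2Y(z)/3}\rangle^{3/4}\le e^{1/4}\sqrt{3N}$.*

For $\mathrm{Re}\,z>0$, let $\mu_z$ be the Poisson measure of $z$ on the imaginary axis. The integral $\int\ln|i\omega-\lambda|\,d\mu_z$ equals $\ln|z-\lambda|$ if $\mathrm{Re}\,\lambda\le0$, and $\ln|z+\bar\lambda|$ otherwise. On the event $\alpha(A)\le0$ we therefore have
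$$Y(z)=\mathcal B(z)+\int Y(i\omega)\,d\mu_z,\qquad\mathcal B(z)=\sum_{\mathrm{Re}\,\lambda>0}\ln\left|\frac{z+\bar\lambda}{z-\lambda}\right|. \tag{4.1}$$
The sum runs over eigenvalues of $M$, and all its terms are positive.

*Proof of Theorem 2.* Take $z=2K$, so that $q(z)\le1/2$. Each term of $\mathcal B(z)$ is at least $2z\,\mathrm{Re}\,\lambda/(z^2+|\lambda|^2)\ge\mathrm{Re}\,\lambda/z$. Thus $\mathcal B(z)\ge\beta/(2K)$. Equation (4.1), the inequalities of Jensen and Hölder, and Lemma 4(c,d) give
$$(1-p)e^{\mathcal B(z)/2}\le\int\left\langle e^{Y(z)/2}e^{-Y(i\omega)/2}\right\rangle d\mu_z\le(4e/3)^{1/4}\sqrt{3N}<3\sqrt N.\qquad∎$$

*Proof of Theorem 1(i).* Put $\Lambda=\ln N$ and $K=C\sqrt N$, and let $\lambda$ be the given eigenvalue. For $a=0$, apply Theorem 3 at $z=\lambda$ and let $q_0\to\infty$.

For $a>0$ we apply it much farther to the right, at
$$z=\delta+i\,\mathrm{Im}\,\lambda,\qquad\delta=N^a/\Lambda^2.$$
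Here $\ln(K/\delta)=(\frac12-a+o(1))\Lambda$. If $z\in\mathrm{spec}\,M$, Theorem 3 applies directly, so suppose otherwise. It suffices to consider subsequences on which $p\to0$.

The multiplicity assumption gives
$$\mathcal B(z)\ge N^a\ln\frac{\delta+1}{\delta-1}\ge2\Lambda^2.$$
By Lemma 4(d) and Jensen's inequality, $\int Y\,d\mu_z\ge-\Lambda^2$ outside an event of probability at most $3\sqrt Ne^{-\Lambda^2/2}$. Equation (4.1) now shows that
$$\mathbb P(Y_1\ge\Lambda^2)\to1. \tag{4.2}$$

Fix $q_0>1$. Let $\tau_1=1-N^{-4}$, and let $\theta$ be the first time at which $(1-\tau)F_\tau\ge q_0^2$. We claim that $\mathbb P(\theta<\tau_1)\to1$.

Lemma 4(a) gives $\langle Y_{\theta\wedge\tau_1}^2\rangle\le2q_0^2\Lambda$. By Lemma 4(b), $F_{\tau_1}\le N^3$ with probability $1-o(1)$. On that event, Lemma 4(c) applies to the ensemble (3.1) at time $\tau_1$, so $Y_1-Y_{\tau_1}\le\Lambda$ with probability $1-o(1)$. Hence $\mathbb P(\theta\ge\tau_1,\ Y_1>2\Lambda)\to0$. Together with Eq. (4.2), this proves the claim.

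At time $\theta<\tau_1$, the ensemble (3.1) has $q(z)\ge q_0$. Also $\|M'\|\le K\Lambda$ outside an event of probability at most $2/\Lambda$. Apply Theorem 3 conditionally, with $K(1+\Lambda)$ in place of $K$. We obtain
$$\liminf p\ln N\ge\frac{c(q_0)}{1/2-a}.$$
Letting $q_0\to\infty$ finishes the proof. ∎

## V. Calculations for the stabilized network

The example consists of an unstable filter placed between two amplifying feedforward chains. A single random connection $g/\sqrt N$, from the end of the output chain to the start of the input chain, closes a feedback loop. We design the filter so that the destabilizing values of $g$ form a thin channel from $0$ to $\infty$. Its width is chosen to make the Cauchy–Schwarz step of Lemma 3 asymptotically exact. We then control all the other entries of $J$.

Throughout, $N$ is large. Set
$$\Lambda=\ln N,\qquad k=\lceil N^a\rceil,\qquad\kappa=4k,\qquad m=\lceil\sqrt\Lambda\,\rceil,$$
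$$\Gamma=N^{1/(2m+2)},\qquad K_1=\frac{\sqrt N}{\Gamma^2}=\frac{\Gamma^{2m}}{\sqrt N},\qquad K_0=\frac{K_1}{\Lambda^5}.$$
For Theorem 1(ii), take $\Omega=\sqrt{K_1}$. For Theorem 5, take $a=0$ and $\Omega=K_1\tan(\pi/4m)$.

We write $x\prec y$ if $|x|\le\Lambda^Cy$ for a constant $C$. Note that $\Gamma=N^{o(1)}$ grows faster than any power of $\Lambda$.

### A. The channel

Let $b=\ln\Lambda$ and $\ell=\ln(K_0/(\kappa\Lambda^5))=(\frac12-a+o(1))\Lambda$. Define
$$I=\int_0^b(e^{-r^2/2}+b^{-2})\,dr,\qquad V(r)=\frac{I}{\ell\,(e^{-r^2/2}+b^{-2})},$$
$$\nu(r)=\kappa\Lambda^3\exp\int_0^r\frac{dr'}{V(r')}.$$
Then $I\to\sqrt{\pi/2}$ and $\nu(b)=K_0\Lambda^{-2}$. With $n=\lceil\Lambda^3\rceil$ and $\nu_j=\nu(jb/n)$, put
$$\phi(\zeta)=\frac\zeta{K_0}+\frac bn\sum_{j=1}^n\frac\zeta{\zeta+\nu_j}-\epsilon_0, \tag{5.1}$$
where $\epsilon_0$ is fixed by $\phi(\kappa)=0$. We have $0<\epsilon_0\le\kappa/K_0+b\Lambda^{-3}=O(\Lambda^{-2})$, and
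$$|\phi(\zeta)-\zeta/K_0|\le b+1\qquad(\mathrm{Re}\,\zeta\ge0). \tag{5.2}$$

Let $\mathcal U$ be the $2\Lambda^{-2}$-neighborhood of $\phi(\{\mathrm{Re}\,\zeta\ge0\})$. Appendix B proves the following.

**Lemma 5.** *The standard complex Gaussian measure of $\mathcal U$ is at most $(\pi/2+o(1))/\ell$. The purely imaginary points of $\mathcal U$ have modulus $O(1/\ell)$.*

### B. The filter

Let $D$ be the real symmetric matrix, indexed by $0,\dots,n$, whose only nonzero entries are
$$D_{00}=-K_0(b-\epsilon_0),\qquad D_{jj}=-\nu_j,\qquad D_{0j}=D_{j0}=\sqrt{K_0b\nu_j/n}\qquad(j\ge1).$$
The Schur complement of $\zeta-D$ onto the coordinate vector $e_0$ is $K_0\phi(\zeta)$. In particular, $\kappa$ is an eigenvalue of $D$.

Let $S_0$ be the $k\times k$ matrix with entries $4\,\mathrm{sgn}(j-i)$, so that $\|S_0\|\le\kappa$. Let $u\in\mathbb R^{2k}$ have its first $k$ entries equal to $k^{-1/2}$ and the rest zero. Define
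$$S=\begin{pmatrix}S_0&-\Omega\mathbf 1\\ \Omega\mathbf 1&0\end{pmatrix},\qquad B=-\mathbf 1+\mathbf 1\otimes S+D\otimes uu^T,\qquad e=e_0\otimes u.$$
The filter matrix $B$ has dimension $d=2k(n+1)\le K_1$.

Tensoring an eigenvector of $D$ for $\kappa$ with $\mathbb C^{2k}$ gives an invariant subspace on which $B$ acts as $-\mathbf 1+S+\kappa uu^T$. The upper left block of $S+\kappa uu^T$ is triangular with diagonal entries 4. Hence
$$\det(w-S-\kappa uu^T)=(w^2-4w+\Omega^2)^k.$$
Thus $B$ has eigenvalues $1\pm i\sqrt{\Omega^2-4}$, each of multiplicity at least $k$.

For $\mathrm{Re}\,z\ge0$, put
$$w=z+1,\qquad\mathcal R=(w-S)^{-1},\qquad\zeta=\frac1{u^T\mathcal Ru}.$$
Since $S$ is real antisymmetric, $\|\mathcal R\|\le1$ and $\mathrm{Re}(1/\zeta)=(\mathrm{Re}\,w)\|\mathcal Ru\|^2$. The upper left block of $\mathcal R$ is $(w+\Omega^2/w-S_0)^{-1}$. Consequently,
$$\mathrm{Re}\,\zeta>0,\qquad\|\mathcal Ru\|^2=\|u^T\mathcal R\|^2\le\frac1{|\zeta|},\qquad|\zeta|\ge|w+\Omega^2/w|-\kappa. \tag{5.3}$$

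**Lemma 6.** *Suppose $\mathrm{Re}\,z\ge0$, $|h|\le3\Lambda$ and $|\phi(\zeta)-h|\ge\Lambda^{-2}$. Then $Q=(z-B-K_0h\,ee^T)^{-1}$ exists, and*
$$\|Q\|\prec1,\qquad\|Qe\|,\ \|e^TQ\|\prec K_1^{-1/2},\qquad e^TQe\prec K_1^{-1}.$$

*Proof.* The Schur complement formula gives
$$Z\equiv(\zeta-D-K_0h\,e_0e_0^T)^{-1}=\mathrm{diag}\left(0,\frac1{\zeta+\nu_j}\right)+\frac{vv^T}{K_0(\phi-h)},$$
where $v_0=1$ and $v_j=D_{0j}/(\zeta+\nu_j)$. By Eq. (5.2),
$$|\zeta|\,\|v\|^2\le|\zeta|+K_0b\le K_0(|\phi-h|+4\Lambda).$$
It follows that $\|\zeta Z\|\prec1$, $|\zeta|\|Ze_0\|^2\prec1/K_0$ and $Z_{00}\prec1/K_0$.

Direct multiplication verifies
$$Q=\mathbf 1\otimes\mathcal R+\zeta(\zeta Z-\mathbf 1)\otimes\mathcal Ruu^T\mathcal R.$$
In particular, $Qe=\zeta Ze_0\otimes\mathcal Ru$, $e^TQ=\zeta e_0^TZ\otimes u^T\mathcal R$ and $e^TQe=Z_{00}$. The claims follow from Eq. (5.3). ∎

### C. The mean connectivity

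Introduce input units $x_1,\dots,x_m$, filter coordinates $f\in\mathbb C^d$, and output units $y_1,\dots,y_m$. Let $\tilde M$ be the matrix of the system
$$\dot x_j=K_1(x_{j+1}-x_j),\qquad\dot f=Bf+K_0x_1e,\qquad\dot y_j=K_1(y_{j-1}-y_j), \tag{5.4}$$
with $x_{m+1}=0$ and $y_0=e^Tf$. Let $\Delta$ be diagonal, equal to $\Gamma^{-j}$ on $x_j$, to 1 on $f$, and to $\Gamma^j$ on $y_j$. Conjugation by $\Delta$ multiplies each feedforward link by $\Gamma$.

For sub-Gaussian entries there is a constant $\gamma\ge1$ such that $\|J\|\le\gamma/2$ with probability $1-O(e^{-N})$ [19, Thm. 4.4.5]. Our example is the real matrix
$$M=\Delta\tilde M\Delta^{-1}\oplus(-\gamma\mathbf 1_{N-d-2m}). \tag{5.5}$$
We call the first block the core. The matrix $M$ is block triangular, so it inherits the eigenvalues of $B$.

The chains and their links contribute $O(mN/\Gamma^2)=o(N)$ to $\|M\|_2^2$. Also $\|B\|_2^2\prec k^2+k\Omega^2+K_0^2$, so $\|B\|_2^2=o(N)$ for both choices of $\Omega$. Hence $\|M+\gamma\|_F\to0$, and the sequence is admissible.

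### D. Stability of the full network

Label the core by $c$ and the remaining units by $r$. If $\|J\|\le\gamma/2$ and $\mathrm{Re}\,z\ge0$, then $z$ is an eigenvalue of $M+J$ exactly when
$$z-\tilde M-\Delta^{-1}\hat G(z)\Delta/\sqrt N \tag{5.6}$$
is singular, where
$$\hat G(z)=G_{cc}+\sum_{j\ge0}\frac{G_{cr}J_{rr}^jJ_{rc}}{(z+\gamma)^{j+1}}.$$

Condition on the $r$ rows of $J$, assuming they form a matrix of norm at most $\gamma/2$. Each entry of the $j$th numerator is then a linear form in independent sub-Gaussian variables, with coefficient norm at most $(\gamma/2)^{j+1}$. Its modulus exceeds $(j+1)\Lambda(\gamma/2)^{j+1}$ with probability at most $Ce^{-c(j+1)^2\Lambda^2}$. A union bound shows that, outside an event of probability $Ce^{-c\Lambda^2}$,
$$|G_{il}|\le\Lambda,\qquad|\hat G_{il}(z)-G_{il}|\le\frac{2\gamma\Lambda}{|z+\gamma|} \tag{5.7}$$
for all core indices and all $\mathrm{Re}\,z\ge0$. We assume these bounds and $\|J\|\le\gamma/2$ from now on.

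Let $g$ and $\hat g$ be the $(x_m,y_m)$ entries of $G$ and $\hat G(z)$. Put
$$\chi=\frac{K_1}{z+K_1},\qquad h=\chi^{2m}\hat g.$$
On the right half-plane, $|\chi|\le1$, $|d\chi/dz|\le1/K_1$ and $|h|\le3\Lambda$.

**Lemma 7.** *If $\mathrm{Re}\,z\ge0$ and $|\phi(\zeta)-h|\ge\Lambda^{-2}$, then $z$ is not an eigenvalue of $M+J$.*

*Proof.* Suppose the matrix (5.6) has a null vector. Normalize it so that the largest of the numbers $|x_j|$, $|y_j|$ ($1\le j\le m$) and $\|f\|/\sqrt{K_1}$ is one.

The $(x_m,y_m)$ entry of $\Delta^{-1}\hat G\Delta/\sqrt N$ is $K_1\hat g$. Its other entries are $\prec K_1/\Gamma$ between chain units, $\prec\Gamma^m/\sqrt N=1/\Gamma$ between a chain and the filter, and $\prec N^{-1/2}$ within the filter. Since $d\le K_1$, these other entries contribute $\prec K_1/\Gamma$ to each chain equation. They contribute a vector $f_{\rm err}$ with $\|f_{\rm err}\|\prec\sqrt{K_1}/\Gamma$ to the filter equation.

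Solving along the chains gives
$$y_j-\chi^jy_0\prec\Gamma^{-1},\qquad x_j-\chi^{2m+1-j}\hat g\,y_0\prec\Gamma^{-1}. \tag{5.8}$$
In particular, $x_1=h\,e^Tf+\varepsilon$ with $\varepsilon\prec\Gamma^{-1}$. The filter equation becomes $f=Q(K_0\varepsilon e+f_{\rm err})$.

Lemma 6 gives $\|f\|/\sqrt{K_1}\prec\Gamma^{-1}$ and $y_0\prec\Gamma^{-1}$. By Eq. (5.8), every chain coordinate is also $\prec\Gamma^{-1}$. This contradicts the normalization. ∎

If $|w+\Omega^2/w|\ge6\Lambda K_0$, Eqs. (5.2) and (5.3) give $|\phi(\zeta)|\ge4\Lambda$, so Lemma 7 applies. It remains to consider
$$|w+\Omega^2/w|<6\Lambda K_0. \tag{5.9}$$
One of $|w|$ and $\Omega^2/|w|$ is at most $\Omega$. Under Eq. (5.9), both are therefore at most $\Omega+6\Lambda K_0$.

*Proof of Theorem 1(ii).* Here $\Omega^2=K_1$, so
$$\Lambda^4/7\le|w|\le7K_1\Lambda^{-4}.$$
Equation (5.7) gives $\hat g-g=O(\Lambda^{-3})$, and $|\chi^{2m}-1|\le2m|z|/K_1=O(\Lambda^{-7/2})$. Thus $h=g+O(\Lambda^{-5/2})$.

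If $g\notin\mathcal U$, Lemma 7 now excludes every $z$ in the closed right half-plane. By Lemma 5,
$$\mathbb P(\alpha(A)\ge0)\le\frac{\pi/2+o(1)}{\ell}+Ce^{-c\Lambda^2}=\frac{\pi+o(1)}{(1-2a)\ln N}.\qquad∎$$

*Proof of Theorem 5.* Now $\Omega\gg\Lambda K_0$. Equation (5.9) gives $|w|\le2\Omega$ and $|w-i\Omega||w+i\Omega|\le12\Lambda K_0\Omega$. One factor is at least $\Omega$, so $z=\pm i\Omega+O(\Lambda K_0)$. Our choice of $\Omega$ then yields
$$h=\mp i\,g\cos^{2m}(\pi/4m)+O(\Lambda^{-5/2}).$$
The cosine factor tends to one. If $g$ is real and $|g|\ge\Lambda^{-1/2}$, the leading term is purely imaginary and lies outside $\mathcal U$ by Lemma 5. Lemma 7 again excludes the closed right half-plane. ∎

We finally check the statement about the power spectrum in Sec. II A. The $(y_m,x_m)$ entry of $(z-M)^{-1}$ is $\sqrt N\chi^{2m}/\phi(\zeta)$. For $a=0$, $\Omega=\sqrt{K_1}$ and $z=i\Omega$, we have $\zeta\to2$, $\phi(\zeta)\to0$ and $\chi^{2m}\to1$. Hence $q(i\Omega)\to\infty$.

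## VI. Conclusions

Under the assumptions of Ref. [1], an unstable mean does not make a typical network unstable. For complex Gaussian disorder, an eigenvalue of real part 1 guarantees a probability of instability of $(\pi-o(1))/\ln N$, and this cannot be improved. As many as $N^a$ such modes can be stabilized with probability tending to one when $a<1/2$, but not when $a>1/2$. For iid complex Gaussian disorder and bounded frequencies, the condition $q\ge q_0>1$ does force eigenvalues to appear with nonvanishing probability.

The example uses widely separated time scales, and we do not claim that it is biologically typical. For $0<a<1/2$, we have found the optimal constant when the unstable modes share an eigenvalue. For $N^a$ modes of real part 1 at arbitrary frequencies, our bounds place that constant between $\pi$ and $\pi/(1-2a)$. We have not determined the optimal rate for real Gaussian disorder.

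## Appendix A: Estimates along the matrix Brownian motion

Assume $W_0$ is invertible. The process $\det W_\tau$ is a conformal local martingale, hence a time-changed planar Brownian motion, and almost surely never vanishes. Put $T=W_\tau^{-1}$, with singular values $t_i$. Since inversion is holomorphic, Itô's formula gives
$$dT=T\,dG\,T,\qquad dY=-\mathrm{Re}\,\mathrm{Tr}(T\,dG),$$
$$dF=2\,\mathrm{Re}\,\mathrm{Tr}(TT^\dagger T\,dG)+F^2d\tau. \tag{A1}$$
For any adapted matrix $C$, the quadratic variation of $2\,\mathrm{Re}\,\mathrm{Tr}(C\,dG)$ is $2\|C\|_2^2d\tau$.

*Proof of Lemma 1.* If $W_0$ is singular, take $\theta=0$. Otherwise, Eq. (A1) shows that $1/F$ has drift $-1+2\sum_it_i^6/F^3$.

Fix $0<\epsilon\le1/2$, and let $\theta$ be the first time at which $\|T\|^2\ge\epsilon F$. Before that time, $\sum_it_i^6\le\epsilon^2F^3$. Thus $1/F_\tau+(1-2\epsilon^2)\tau$, stopped at $\theta$, is a nonnegative supermartingale. It follows that $\theta$ is finite and
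$$\left\langle F_\theta^{-1}+\theta\right\rangle\le\frac1{(1-2\epsilon^2)q_0^2}.$$
By Markov's inequality, $\theta\le t$ and $F_\theta^{-1}\le t$ both hold with probability at least
$$P_0=1-\frac1{t(1-2\epsilon^2)q_0^2}.$$
On this event $s_{\min}(W_\theta)^2\le t/\epsilon$, so we can take $\eta^2=t/(\epsilon(1-t))$.

For any $q_0>1$, small $\epsilon$ and $t$ near one give $P_0>0$. For large $q_0$, take $\epsilon=1/2$ and $t=1/q_0$. Then $P_0=1-2/q_0$ and $\eta^2=2/(q_0-1)$. ∎

*Proof of Lemma 4.* Part (a) follows from the formula for $dY$.

For (b), the $i$th column of $T$ has norm $1/d_i$, where $d_i$ is the distance of row $i$ of $W_\tau$ from the span of the others. Given those other rows, $d_i$ is the modulus of a shifted complex Gaussian of variance $\tau$. Thus $\mathbb P(d_i\le x)\le x^2/\tau$ and $\langle1/d_i\rangle\le2/\sqrt\tau$. Now use $F^{1/2}\le\sum_i1/d_i$.

For (c), unitary invariance lets us take $W_0^{-1}=\mathrm{diag}(t_i)$. Distinct principal minors of $G$ are orthogonal in $L^2$, and a minor of size $j$ has mean square $j!$. Therefore
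$$\left\langle|\det(\mathbf 1-GW_0^{-1})|^2\right\rangle=\sum_{\mathcal I\subset\{1,\dots,N\}}|\mathcal I|!\prod_{i\in\mathcal I}t_i^2\le\sum_{j\ge0}q(z)^{2j}\le\frac43.$$

For (d), put $\Psi=2Y+\ln(1+F)$. By Eq. (A1),
$$d\Psi=2\,\mathrm{Re}\,\mathrm{Tr}\left[\left(\frac{TT^\dagger T}{1+F}-T\right)dG\right]+\left(\frac{F^2}{1+F}-\frac{\sum_it_i^6}{(1+F)^2}\right)d\tau.$$
The matrix multiplying $dG$ has singular values $t_i(1-t_i^2/(1+F))$. The drift of $e^{-\Psi}$, divided by $e^{-\Psi}$, is consequently
$$\frac F{1+F}-\frac2{1+F}\sum_it_i^4\left(1-\frac{t_i^2}{1+F}\right)\le1.$$
So $e^{-\Psi_\tau-\tau}$ is a nonnegative supermartingale, and $\langle e^{-\Psi_1}\rangle\le e$. Since $e^{-Y/2}=e^{-\Psi/4}(1+F)^{1/4}$, Hölder's inequality and (b) give
$$\langle e^{-2Y_1/3}\rangle^{3/4}\le\langle e^{-\Psi_1}\rangle^{1/4}\langle(1+F_1)^{1/2}\rangle^{1/2}\le e^{1/4}\sqrt{3N}.\qquad∎$$

## Appendix B: The Gaussian measure of the channel

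*Proof of Lemma 5.* From its definition, $V$ satisfies
$$c/\ell\le V(r)\le Cb^2/\ell,\qquad V(r)\le Ie^{r^2/2}/\ell,\qquad|V'(r)/V(r)|\le|r|. \tag{B1}$$

Fix $\zeta\ne0$ with $\mathrm{Re}\,\zeta\ge0$; the case $\zeta=0$ follows by continuity. The total variation of $\nu\mapsto\zeta/(\zeta+\nu)$ on $(0,\infty)$ is at most $\int_0^\infty|\zeta|\,d\nu/(|\zeta|^2+\nu^2)=\pi/2$. The middle term of Eq. (5.1) therefore differs by $O(b/n)=O(\Lambda^{-2})$ from
$$\phi_c(\zeta)=\int_0^b\frac{\zeta\,dr}{\zeta+\nu(r)}=\int_{-\infty}^\infty\frac{r'(x)\,dx}{1+e^x/\zeta}.$$
Here $r(x)$ is the inverse of $\ln\nu(r)$, extended by the constants $0$ and $b$.

Put $y=\ln|\zeta|$. Equation (B1) gives
$$0\le r'(x)\le V(r(x))\le V(r(y))\,e^{Cb^3|x-y|/\ell}.$$
Because $\mathrm{Re}\,\zeta\ge0$, we also have
$$\left|\frac1{1+e^x/\zeta}-1_{\{x<y\}}\right|\le e^{-|x-y|},\qquad\left|\mathrm{Im}\frac1{1+e^x/\zeta}\right|\le\frac1{2\cosh(x-y)}.$$
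Integrating, and using $\int dx/(2\cosh x)=\pi/2$, we obtain uniformly in $\zeta$
$$\phi_c(\zeta)=r(y)+O(b^2/\ell),\qquad|\mathrm{Im}\,\phi_c(\zeta)|\le(\pi/2+o(1))V(r(y)).$$

If $|\zeta|\ge K_0\Lambda^{-2}$, then $r(y)=b$ and $\mathrm{Re}\,\phi(\zeta)\ge b-o(1)$. Otherwise $\phi=\phi_c+O(\Lambda^{-2})$, and $\Lambda^{-2}=o(V)$. Using Eq. (B1) once more, every $s\in\mathcal U$ satisfies either $\mathrm{Re}\,s\ge b-1$, or
$$\mathrm{Re}\,s\ge-o(1)\quad\text{and}\quad|\mathrm{Im}\,s|\le(\pi/2+o(1))V(\mathrm{Re}\,s).$$
Since $V(0)=O(1/\ell)$, this proves the statement about imaginary points. The Gaussian measure of $\mathcal U$ is at most
$$e^{-(b-1)^2}+(1+o(1))\frac I\ell\int_{-o(1)}^\infty e^{-r^2/2}dr=\frac{\pi/2+o(1)}\ell.\qquad∎$$
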